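# Ontology-Mediated Querying at Depth Two: No Dichotomy for ALCHIF unless PTime = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Hernich, Lutz, Papacchini and Wolter (PODS 2017) state that query evaluation w.r.t. an ALCHIF ontology of depth two is always Datalog≠-rewritable or coNP-hard. We give a counterexample to the main step of their proof and determine how much of the statement survives. Unless PTime = NP, ontologies of depth two with a single role inclusion have no PTime/coNP dichotomy, and their tractability is undecidable. One such ontology has exactly the complexity of integer factoring. The Datalog≠/coNP dichotomy does hold if no functional role is included in a role that is inverse functional but not functional. Unless PTime = NP, it fails for every set of role axioms that violates this condition. We also show that, if EE ≠ NEE, ontologies of depth two do not capture every problem in NP, even in the two-variable guarded fragment with counting.

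**Keywords:** Ontology-Based Data Access; Description Logic; Dichotomies

## 1. Introduction

In *ontology-mediated querying*, a query is evaluated over all models of a database and an ontology. Lutz and Wolter [11] proposed to classify the data complexity of this task for individual ontologies. An ontology is tractable if all queries can be evaluated in PTime, and coNP-hard if some query is. Hernich, Lutz, Papacchini and Wolter [7] state a dichotomy between Datalog≠-rewritability and coNP-hardness for five ontology languages. One of these is ALCHIF of depth two. It has the widest reported practical coverage: after constructors outside ALCHIF are removed, it contains 405 of the 411 BioPortal ontologies examined in [7].

The aim of this paper is to *determine how far the dichotomy for ALCHIF of depth two extends*. It turns out not to cover the whole language. The boundary depends on the *RBox* of the ontology, that is, on its role inclusions and functionality assertions. We call an RBox *safe* if no functional role is included in a role that is inverse functional but not functional.

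| Ontologies of depth two | Result |
|---|---|
| ALCHIF with a safe RBox, including ALCIF, ALCHI and ALCHF | Datalog≠-rewritable or coNP-hard (Theorem 3) |
| ALCHIF with any fixed unsafe RBox | CSP-hard, and PTime does not imply Datalog≠-rewritability (Theorem 4) |
| ALCHIF with a fixed RBox that has one role inclusion | No dichotomy and undecidable tractability, unless PTime = NP (Theorems 6 and 7) |
| uGC₂⁻(2,=), which contains all of the above | Not every NP problem is captured, if EE ≠ NEE (Corollary 1) |

*Figure 1: Overview of the results.*

The negative results in the two middle rows of Figure 1 come from the axioms

f ⊑ r,  func(f),  func(r⁻),  A ⊓ ∃r⁻.⊤ ⊑ ∃f⁻.⊤,  ∃f⁻.⊤ ⊑ A ⊓ B.

They imply that an r-successor belongs to A exactly if it is the f-successor. Suppose that the data gives a an f-successor c. Then the concept ∃r.(B ⊓ ¬A) says that a has a second r-successor in B. No query detects this successor, since it can be mapped to c. Falsity of the concept cannot be detected either. Further r-successors in the data are distinct from c, so falsity only says that they are not in B. We thus have an invisible choice that is expressed at depth one, and axioms of depth two can relate the choices made at neighbouring elements.

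We comment on the remaining techniques. For safe RBoxes, we show that an edge of a model can be split into a functional and a non-functional part, and this repairs the argument of [7]. For non-dichotomy, we run a verifier on a grid in the data. The data can prescribe some of the invisible choices, so we obtain the problem of finding a witness that satisfies an additional condition. The last row of Figure 1 shows that some such effect is unavoidable. At depth two, a countermodel can always be constructed in polynomial time with the help of an oracle for query evaluation.

**Related Work.** The statements that we refute are the ALCHIF cases of [7, Theorems 6 and 7]. The dichotomy is also quoted in [11]. Our counterexample does not concern the other four languages in these theorems. All references are to the conference version [7], and we make no claim about the journal version [8].

Non-dichotomy and undecidability were known for ALCF of unrestricted depth [11], and for ALCIF with local functionality and for uGF₂⁻(2,f) at depth two [7]. Hiding choices from queries and verifying a grid from its upper right corner are ideas from [7, 11]. The run fitting problem of [7] is the precursor of our completion problems, and Section 4 follows the saturation strategy of [7]. Functionality is known to interact with role inclusions in DL-Lite [2] and in Horn rewritability [9]. Feder and Vardi [6] and Lutz and Wolter [11] prove non-dichotomy by capturing all of NP. Corollary 1 shows that, if EE ≠ NEE, this is impossible at depth two.

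## 2. Preliminaries

We use the setting of [7], with unary and binary relation symbols only. An *instance* 𝔇 is a non-empty set of facts, finite unless we say otherwise. A model of 𝔇 is a structure that contains these facts. Distinct constants denote distinct elements. Two distinct elements are *neighbours* if they occur in a common atom.

For a union of conjunctive queries (UCQ) q, we write 𝒪,𝔇 ⊨ q(ā) if q(ā) holds in all models of the ontology 𝒪 and of 𝔇. Query evaluation w.r.t. 𝒪 is *in PTime*, or *Datalog≠-rewritable*, if this is so for every UCQ. It is *coNP-hard* if this is so for some UCQ. Let q_N be the query ∃x N(x). If N occurs neither in 𝒪 nor in 𝔇, then 𝒪,𝔇 ⊨ q_N iff 𝔇 is inconsistent w.r.t. 𝒪.

### 2.1 Ontology Languages

A *role* is a binary relation symbol or its inverse. *Concepts* are built from unary symbols by Boolean connectives and restrictions ∃s.C, where s is a role. An *ALCHIF ontology* is a finite set of concept inclusions C ⊑ D, role inclusions s ⊑ t, and functionality assertions func(s), where s and t are roles. Axioms of the last two kinds form its *RBox*. The ontology has *depth two* if restrictions are nested at most twice.

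Given an RBox, let ⊑* be the least preorder on roles that contains s ⊑ t and s⁻ ⊑ t⁻ for each of its role inclusions s ⊑ t. If s ⊑* t, then t is a *superrole* of s. A role is *functional* if it has a superrole t with func(t) in the RBox.

**Definition 1.** An RBox is *unsafe* if there are roles f ⊑* r such that f and r⁻ are functional and r is not. Otherwise it is *safe*.

Safety can be checked in polynomial time. An RBox is safe if it has no role inclusions, no functionality assertions, or no inverse roles.

A *uGC₂⁻(2,=) ontology* is a finite set of sentences ∀x ψ(x) in two variables. Here ψ is built from atoms and equalities by Boolean connectives and quantifiers ∃^{≥n}y (s(x,y) ∧ ·), possibly with x and y exchanged, nested at most twice. This language contains ALCHIF of depth two. It also contains the two languages for which [7] proves non-dichotomy.

### 2.2 Materializations and Unravellings

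A *materialization* of 𝒪 and 𝔇 is a model of both in which a conjunctive query (CQ) holds at a tuple of constants only if it is entailed there. The ontology 𝒪 is *materializable* if every consistent instance has a materialization.

A model 𝔄 of 𝔇 is a *forest* over 𝔇 if it satisfies two conditions:

- constants are neighbours in 𝔄 only if they are neighbours in 𝔇;
- each connected component of the remaining elements has exactly one constant as a neighbour.

We then write 𝔄_a for the substructure induced by a constant a and the components attached to it.

**Lemma 1.** *Let 𝒪 be a materializable uGC₂⁻(2,=) ontology. Every consistent, possibly infinite instance 𝔇 has a materialization that is a forest over 𝔇.*

*Proof.* Suppose that 𝔇 has no materialization. By compactness, a finite part of 𝔇 entails a finite disjunction of statements q(ā), none of which is entailed by 𝔇. A materialization of this part satisfies one of them. That statement is then entailed, a contradiction.

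Now take a materialization and unravel into trees, starting from each constant, all edges that are not edges of 𝔇 (cf. [7, Lemma 1]). The result is a forest and a model of 𝒪. It maps homomorphically to the materialization, fixing the constants, and is therefore a materialization too. ∎

The *unravelling* 𝔇ᵘ is the uGC₂-unravelling of [7]. It consists of copies of the universal covers of the connected components of 𝔇, with loops retained as loops. We use two properties of the projection π: 𝔇ᵘ → 𝔇.

- It maps the neighbours of each u bijectively to those of π(u). It preserves the atoms on each element and on each pair of neighbours exactly.
- If π(u) = π(v), then 𝔇ᵘ has an automorphism g with g(u) = v and π∘g = π.

A *rooted acyclic query (rAQ)* is a CQ whose graph of neighbours is a tree and whose answer variables are one variable or two neighbouring variables. Let ā range over tuples whose elements form an edge or an isolated vertex of 𝔇, and let ū be a copy of ā in 𝔇ᵘ. The ontology 𝒪 is *unravelling tolerant* if 𝒪,𝔇 ⊨ q(ā) implies 𝒪,𝔇ᵘ ⊨ q(ū) for all 𝔇, all such ā, and all rAQs q. The converse implication always holds [7, Section 4].

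We use the following results. Their proofs do not depend on the statements that we refute.

**Theorem 1** ([7, Theorems 3–5]). *Let 𝒪 be a uGC₂⁻(2,=) ontology.*

1. *If 𝒪 is not materializable, then query evaluation w.r.t. 𝒪 is coNP-hard.*
2. *If 𝒪 is unravelling tolerant, then query evaluation w.r.t. 𝒪 is Datalog≠-rewritable.*

## 3. Hidden Markers

We show that an unsafe RBox allows an ontology to hide any system of local constraints from all queries.

**Definition 2.** A *marker system* 𝒮 consists of a finite signature Σ, functionality assertions over Σ, unary symbols Z₁,…,Zₙ ∉ Σ called *markers*, and finitely many *clauses*

λ₀ ⊓ ∃s₁.λ₁ ⊓ … ⊓ ∃s_k.λ_k ⊑ ⊥  (k ≥ 0).

The s_j are roles over Σ. Each λ_j is a conjunction of unary symbols from Σ, markers, and negated markers.

Let 𝔖 be a finite structure over Σ and the markers. Its marker facts are called *presets*. A *solution* for 𝔖 is obtained by adding marker facts, and nothing else, so that all clauses and assertions hold. Ext(𝒮) is the problem of deciding whether 𝔖 has a solution.

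**Lemma 2.** *Let ℛ be an unsafe RBox and 𝒮 a marker system that shares no symbol with ℛ. One can construct an ALCHIF ontology 𝒪 of depth two, whose RBox consists of ℛ and the assertions of 𝒮, such that:*

1. *𝒪 is materializable;*
2. *Ext(𝒮) is polynomially many-one reducible to the complement of evaluating q_N w.r.t. 𝒪;*
3. *evaluating any fixed UCQ w.r.t. 𝒪 is polynomially Turing reducible to Ext(𝒮).*

*Proof.* Let f and r be as in Definition 1. Since f⁻ ⊑* r⁻, the roles f, f⁻ and r⁻ are all functional. No superrole of r is functional, so none of these three is a superrole of r.

Take fresh unary symbols A, B₁,…,Bₙ and put M_i = ∃r.(B_i ⊓ ¬A). Besides its RBox, 𝒪 contains

A ⊓ ∃r⁻.⊤ ⊑ ∃f⁻.⊤,  ∃f⁻.⊤ ⊑ A ⊓ B₁ ⊓ … ⊓ Bₙ.  (1)

It also contains each clause of 𝒮 with every λ_j replaced by λ_j†. Here λ† is obtained from ∃f.⊤ ⊓ λ by substituting M_i for Z_i. Each λ† has depth one, so 𝒪 has depth two.

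For an instance 𝔇, let 𝔇⁺ be its closure under the role inclusions and the rules

r(x,y) ∧ A(y) → f(x,y),  f(x,y) → A(y) ∧ B₁(y) ∧ … ∧ Bₙ(y).

Both rules follow from 𝒪. For the first, (1) gives y an f-predecessor. This is an r-predecessor, and so it equals x. Thus every model of 𝒪 and 𝔇 contains 𝔇⁺.

Let V be the set of elements with an f-successor in 𝔇⁺. Let 𝔇♭ be the structure with domain V, the Σ-facts of 𝔇 over V, and the preset Z_i(a) whenever M_i holds at a in 𝔇⁺.

*Claim.* 𝔇 is consistent iff 𝔇⁺ satisfies the functionality assertions of 𝒪 and 𝔇♭ has a solution. In this case, some model of 𝒪 and 𝔇 maps homomorphically to 𝔇⁺, fixing all constants.

First let 𝔄 be a model. The functionality assertions hold in its subset 𝔇⁺. Interpret Z_i as the set of a ∈ V that satisfy M_i in 𝔄.

This interpretation includes the presets. Indeed, suppose that 𝔇⁺ contains f(a,c), r(a,b) and B_i(b), but not A(b). Then b ≠ c, because 𝔇⁺ contains A(c). If A(b) held in 𝔄, then so would f(a,b), contrary to the functionality of f. Hence M_i holds at a in 𝔄.

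Symbols from Σ occur only positively on the left-hand sides of clauses. So a violated clause would give a violated inclusion in 𝔄, and we have a solution.

Conversely, take a solution. For each of its facts Z_i(a), add to 𝔇⁺ a fresh element b with B_i(b) and with s(a,b) for all superroles s of r. Call the result 𝔄. It satisfies the RBox, since no superrole of r is functional and b has only one neighbour. The relations f and A have not changed, and no fresh element is an r-predecessor. Hence (1) holds.

The concept ∃f.⊤ holds exactly on V. On V, the concept M_i agrees with Z_i, because the solution includes the presets. The translated clauses therefore hold as well. Finally, send each fresh b to the f-successor of its neighbour a. This successor satisfies B_i and is an r-successor of a, so we obtain a homomorphism to 𝔇⁺. The claim is proved.

For consistent 𝔇, it follows that 𝒪,𝔇 ⊨ q(ā) iff 𝔇⁺ ⊨ q(ā), and that the model just built is a materialization. This gives Points 1 and 3.

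For Point 2, let 𝔖 be given, without loss of generality non-empty. Let 𝔇 consist of

- the Σ-facts of 𝔖;
- the fact f(a,a) for every element a;
- for each preset Z_i(a), the facts r(a,b) and B_i(b) with a fresh constant b.

In 𝔇⁺, the symbol A holds exactly on the elements of 𝔖, and 𝔇♭ = 𝔖. The assertions of ℛ hold in 𝔇⁺. By the claim, 𝔇 is consistent iff 𝔖 has a solution. ∎

**Example 1.** Let ℛ = {f ⊑ r, func(f), func(r⁻)}. Let 𝒮 have one marker Z and the clauses

Z ⊓ ∃Adj.Z ⊑ ⊥,  ¬Z ⊓ ∃Adj.¬Z ⊑ ⊥.

The resulting ontology 𝒪 is materializable, and by Lemma 1 it is so also for infinite instances. Consider

𝔇 = { Adj(a₀,a₁), Adj(a₁,a₂), Adj(a₂,a₀), f(a₀,c₀), f(a₁,c₁), f(a₂,c₂) }.

This instance is inconsistent, since a triangle is not 2-colourable. Its unravelling consists of two-way infinite Adj-paths with an f-leaf at every node. We obtain a model of 𝒪 and 𝔇ᵘ by forming (𝔇ᵘ)⁺ and giving every second path node a fresh r-successor in B₁. So the rAQ Adj(x,y) ∧ N(x) is entailed at (a₀,a₁) but at none of its copies. Hence 𝒪 is not unravelling tolerant.

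Example 1 contradicts [7, Theorem 6], without any complexity assumption. The gap is in Case 4 of the proof in the appendix of [7]. There the unravelling is extended by copies of only those neighbours that are not attached by a functional role in either direction. Fact 4 then asserts that all anonymous neighbours have such copies. The witnesses for M₁ have none, because r⁻ is functional.

## 4. Dichotomies

We prove that safety restores the dichotomy. The condition is used only in the following lemma, which duplicates successors along non-functional roles.

**Lemma 3.** *Let 𝒪 be an ALCHIF ontology with a safe RBox, and let 𝔄 be a model of 𝒪. Let s_j(a_j,c_j), j ∈ I, be atoms of 𝔄 in which the roles s_j are not functional. Then 𝒪 has a model 𝔄′ ⊇ 𝔄 with distinct new elements b_j such that:*

- *s_j(a_j,b_j) holds, and b_j satisfies the same unary symbols as c_j;*
- *some homomorphism 𝔄′ → 𝔄 is the identity on 𝔄 and sends each b_j to c_j.*

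*Proof.* Let 𝔄° consist of two copies of 𝔄, with each loop R(a,a) replaced by R-edges in both directions between the two copies of a. For every role s, the projection 𝔄° → 𝔄 is bijective on the s-successors of each element. So 𝔄° is a model of 𝒪 without loops.

We carry out the following construction for each j ∈ I, with disjoint copies for different j. Let

- P be the set of roles t such that t(a_j,c_j) holds in 𝔄;
- P₀ be the set of roles in P that are not functional;
- J be the set of roles t ∈ P₀ such that t⁻ is functional.

Both P and P₀ are closed under superroles. So is P ∖ J. For suppose that t ∈ P and t ⊑* t′ ∈ J. Then t⁻ is functional, and by safety t is not functional. Hence t ∈ J.

Add fresh copies of 𝔄°, numbered k = 1,2,…. In the k-th copy, choose distinct elements aᵏ and cᵏ that project to a_j and c_j and are joined by exactly the roles in P. Put a⁰ = a_j. For every k ≥ 1,

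- remove t(aᵏ,cᵏ) for all t ∈ J;
- add t(aᵏ⁻¹,cᵏ) for all t ∈ P₀.

Let b_j = c¹, and let h be the projection of the resulting structure 𝔄′ to 𝔄. It is a homomorphism and preserves unary symbols exactly.

Each removed atom t(aᵏ,cᵏ) is compensated at aᵏ by t(aᵏ,cᵏ⁺¹), and at cᵏ by t(aᵏ⁻¹,cᵏ). So h is a bisimulation for all roles and their inverses, and the concept inclusions hold in 𝔄′. The role inclusions hold because P₀ and P ∖ J are closed under superroles.

It remains to check functionality. The elements aᵏ gain successors only for non-functional roles. If cᵏ gains a successor for a functional role t⁻, then t ∈ J, and cᵏ has lost its only previous t⁻-successor aᵏ. ∎

**Theorem 2.** *Every materializable ALCHIF ontology 𝒪 of depth two with a safe RBox is unravelling tolerant.*

*Proof.* Let 𝔈 = 𝔇ᵘ and suppose that 𝒪,𝔈 ⊭ q(ū), where q is an rAQ and ū is a copy of ā. We construct a model of 𝒪 and 𝔇 that refutes q(ā).

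*Saturation.* Consider a constant u of 𝔈, a non-functional role s over the signature of 𝒪, and a set Λ of unary symbols of 𝒪 such that

𝒪,𝔈 ⊨ ∃y (s(u,y) ∧ ⋀_{U∈Λ} U(y)).

For each such triple, add a fresh constant b = b(u,s,Λ) with the facts s(u,b) and U(b) for U ∈ Λ. Call the result 𝔈⁺.

By Lemma 3, every model of 𝒪 and 𝔈 extends to a model of 𝒪 and 𝔈⁺ that maps back to it. Hence 𝔈⁺ is consistent and entails the same CQs as 𝔈 at the constants of 𝔈. Every automorphism of 𝔈 extends to 𝔈⁺.

Let 𝔑 be a materialization of 𝒪 and 𝔈⁺ that is a forest over 𝔈⁺. It is also a forest over 𝔈, and it refutes q(ū). Automorphisms of 𝔈⁺ preserve entailment. They therefore preserve the truth in 𝔑 of CQs at constants.

*Claim.* If π(u) = π(v), then u and v satisfy in 𝔑 the same concepts of depth at most one over the signature of 𝒪.

Let g be an automorphism with g(u) = v. Unary symbols are CQs, so it suffices to consider a concept ∃s.C with C of depth zero. Suppose that it holds at u with witness c. Let Λ be the set of unary symbols of 𝒪 that hold at c.

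Assume that s is functional. The CQs ∃y s(x,y) and ∃y (s(x,y) ∧ U(y)) have the same truth values at u and v. So v has a unique s-successor, and its set of unary symbols of 𝒪 is Λ.

Assume that s is not functional. As 𝔑 is a materialization, the constant b = b(u,s,Λ) exists. Regard 𝔑 as a model of 𝔈 only, and apply Lemma 3 with c as the witness for b. This gives a model of 𝒪 and 𝔈⁺ in which b satisfies no symbol of 𝒪 outside Λ. So no such symbol is entailed at b, and none is entailed at g(b). Thus g(b) is an s-successor of v in 𝔑 whose set of unary symbols of 𝒪 is Λ.

In both cases v satisfies ∃s.C, which proves the claim.

*Folding.* For each constant a of 𝔇, choose u_a with π(u_a) = a. Let 𝔐 consist of the π-images of the atoms of 𝔑 over the constants of 𝔈, and of the structures 𝔑_{u_a} with u_a renamed to a. Then 𝔐 contains 𝔇.

Define φ: 𝔐 → 𝔑 by φ(a) = u_a on constants and as the identity elsewhere. Write c ≈ c′ if c = c′, or if both are constants of 𝔈 with the same π-image.

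Any two copies in 𝔈 of a vertex or an edge of 𝔇 are related by an automorphism, and so they carry the same atoms in 𝔑. Consequently, each element d of 𝔐 carries the same atoms as φ(d). Moreover, there is a bijection e ↦ e′ from the neighbours of d to those of φ(d) such that

(d,e) and (φ(d),e′) carry the same atoms, and e′ ≈ φ(e).  (2)

It follows that 𝔐 satisfies the RBox, and that d and φ(d) satisfy the same concepts of depth at most one. By the claim, e and e′ in (2) then satisfy the same such concepts too. Hence d and φ(d) agree on all concepts of depth two, and 𝔐 is a model of 𝒪.

Elements related by ≈ satisfy the same unary rAQs in 𝔑. Induction on a unary rAQ p, using (2), thus shows that 𝔐 ⊨ p(d) implies 𝔑 ⊨ p(φ(d)). Now q is a conjunction of atoms on its answer variables and of unary rAQs at these variables. So 𝔐 ⊨ q(ā) would imply 𝔑 ⊨ q(ū), which is false. ∎

Theorems 1 and 2 give the corrected dichotomy.

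**Theorem 3.** *Let 𝒪 be an ALCHIF ontology of depth two with a safe RBox. Query evaluation w.r.t. 𝒪 is Datalog≠-rewritable if 𝒪 is materializable, and coNP-hard otherwise.*

## 5. CSP-hardness

We show that Theorem 3 extends to no further RBox, unless PTime = NP. To compare ontologies with decision problems, we use a variant of [7, Definition 4].

**Definition 3.** An ontology 𝒪 *captures* a language L if

1. L is polynomially many-one reducible to the complement of evaluating some UCQ w.r.t. 𝒪, and
2. evaluating any fixed UCQ w.r.t. 𝒪 is polynomially Turing reducible to L.

A *template* is a finite structure 𝔅 that has, for each element b, a unary relation P_b containing only b. The problem CSP(𝔅) asks whether a given structure maps homomorphically to 𝔅. A class of ontologies is *CSP-hard* if it captures CSP(𝔅) for every template 𝔅.

**Theorem 4.** *For every unsafe RBox ℛ, the class of ALCHIF ontologies of depth two with RBox ℛ is CSP-hard. It contains an ontology for which query evaluation is in PTime but not Datalog≠-rewritable.*

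*Proof.* Given 𝔅, take a marker Z_b for each element b. The clauses state that every element has exactly one marker and that the markers define a homomorphism to 𝔅. No functionality assertions are needed. A structure has a solution iff it maps to 𝔅 after each preset Z_b(a) is replaced by P_b(a). So the ontology 𝒪 from Lemma 2 captures CSP(𝔅).

There are templates whose CSP is in PTime while its complement is not definable in Datalog≠. The binary encoding of linear equations modulo 2 is an example [3, 6]. Let 𝔅 be such a template. For structures without presets, the reduction in Lemma 2 only adds the facts f(a,a), and Datalog rules can derive these. A Datalog≠-rewriting of q_N w.r.t. 𝒪 would thus define the complement of CSP(𝔅). ∎

Hence, unless PTime = NP, the ontologies of depth two with a given RBox have a Datalog≠/coNP dichotomy exactly if that RBox is safe. Theorem 4 does not yet exclude a PTime/coNP dichotomy, since CSPs have one [5, 12].

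## 6. Non-Dichotomy and Undecidability

Throughout this section, we use the RBox

ℛ₀ = { f ⊑ r, func(f), func(r⁻), func(X), func(X⁻), func(Y), func(Y⁻) }.

A *verifier* ρ is a deterministic polynomial time machine that reads an input x and a witness w. It accepts only if |w| = ℓ(x), where ℓ is polynomially bounded and computable in polynomial time. Let L_ρ be the set of all x that have an accepted witness.

The *completion problem* ρ⁺ takes x and a Boolean circuit C with ℓ(x) inputs. It asks whether some accepted witness for x satisfies C. We call ρ *stable* if ρ⁺ is polynomially Turing reducible to L_ρ.

**Lemma 4.** *From a verifier ρ, one can construct a marker system 𝒮 whose assertions make X, X⁻, Y and Y⁻ functional, such that L_ρ is polynomially many-one reducible to Ext(𝒮), and Ext(𝒮) is polynomially Turing reducible to ρ⁺.*

*Proof.* The signature Σ consists of X and Y and the unary symbols Top, Right, Org, I₀, I₁, I_*. An element is *labelled* if it satisfies I₀, I₁ or I_*. We describe three groups of conditions, each of which is directly a finite set of clauses. In analysing them, we assume that X and Y are injective partial functions, as there is no solution otherwise.

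*Group 1: testing cells.* The cell at d *closes* if following X and then Y from d leads to the same element as following Y and then X.

Let W = {ε, X, Y, XY, YX}. A *slot* is a pair (d,v) of an element d and a word v ∈ W. Using fifteen markers, each slot can be given colours from {1,2,3}. We require:

- (a) each slot has at most one colour;
- (b) if s(d,e) with s ∈ {X,Y} and sv ∈ W, then the slots (d,sv) and (e,v) have the same set of colours;
- (c) the slots (d,XY) and (d,YX) have no colour in common.

Call d *open* if (d,XY) is coloured. Let the *classes* be the connected components of the links between slots given by (b). Since X and Y are injective partial functions, a class contains at most one slot for each word in W. The slots (d,XY) and (d,YX) lie in the same class iff the cell at d closes. In that case, (c) implies that d is not open.

Form a graph on the classes by joining the class of (d,XY) to that of (d,YX), for each d. This graph has degree at most two. The class of (d,XY) has a loop iff the cell at d closes. Any colouring that satisfies (a)–(c) can be extended greedily to all classes without a loop. After this extension,

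d is open iff the cell at d does not close.  (3)

*Group 2: recognizing rectangles.* We use four predicates G, Act, Bot and Left. Each is an abbreviation for the *negation* of a marker, so presets can only make it false. A labelled element d must satisfy G in each of the following cases:

- (i) d satisfies Top and Right;
- (ii) d satisfies Top and has an X-successor in Top and G;
- (iii) d satisfies Right and has a Y-successor in Right and G;
- (iv) d is not open and has an X-successor in G and a Y-successor in G.

An element in Org and G must satisfy Act, Bot and Left. Bot propagates forward along X, Left along Y, and Act along both. We also impose the *border constraints*:

- elements of Top have no Y-successor, and elements of Right have no X-successor;
- elements of Bot have no Y-predecessor, and elements of Left have no X-predecessor.

Assume (3). Take the least sets G, Act, Bot and Left that are closed under the rules, and assume that they satisfy the border constraints.

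We claim that every d ∈ G is the corner γ(0,0) of a *rectangle*. This is a family of labelled elements γ(i,j), 0 ≤ i ≤ n and 0 ≤ j ≤ m, with the following properties. The X-successor of γ(i,j) is γ(i+1,j) for i < n, and its Y-successor is γ(i,j+1) for j < m. The last column lies in Right and the last row lies in Top.

The proof is by induction on the derivation of G(d). Case (i) is immediate. In Case (ii), the successor has no Y-successor, so its rectangle is a single row, which d extends. Case (iii) is symmetric. In Case (iv), the cell at d closes at some element h. The rectangles of the two successors of d both contain the unique rectangle with corner h. Together with d, they form a rectangle.

The elements of a rectangle are distinct, since the maximal X-path and Y-path from γ(i,j) have lengths n−i and m−j. Call the rectangle *active* if its corner is in Org. Then its first row lies in Bot and its first column lies in Left. By the border constraints and injectivity, an active rectangle is an entire connected component of X ∪ Y. Hence active rectangles are disjoint. The least sets Act, Bot and Left consist exactly of these rectangles, their first rows and their first columns.

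*Group 3: running the verifier.* We may assume that ρ has one tape, which initially contains xw followed by blanks □. Here x is written with the bits 0,1 and w with the bits 0′,1′. The head starts on the leftmost cell and never moves further left. On acceptance, it returns to that cell and the machine idles.

A *cell content* is a tape symbol, possibly paired with a state. A *tile* is a triple that gives the contents of a cell and of its left and right neighbours, with # for a missing neighbour. There is one marker for each tile. On elements of Act, we require:

- every element has exactly one tile;
- tiles overlap correctly along X, have left entry # on Left, and have right entry # on Right;
- along Y, the centre of the upper tile is the content that the transition function of ρ determines from the lower tile;
- on Bot, the tape symbols spell a word in {0,1}\*{0′,1′}\*□\*, which is a condition on adjacent elements;
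- on Bot, the labels I₀ and I₁ force the symbols 0 and 1, and I_* forces one of 0′, 1′, □;
- an element of Bot and Left carries the initial state, and no X-successor of an element of Bot carries a state;
- an element of Top and Left carries the accepting state.

If an active rectangle can be tiled, then the labels of its first row determine x. Its tilings correspond to the witnesses w that ρ accepts for x within the time and space provided by the rectangle. The tiling can be computed from w in polynomial time.

*Reducing Ext(𝒮) to ρ⁺.* Given 𝔖, proceed as follows.

1. Check functionality. Propagate the preset colours through their classes, and reject if (a) or (c) fails. Extend the colouring so that (3) holds.
2. Compute the least sets G, Act, Bot and Left. Reject if they violate a border constraint or contradict a preset.
3. Accept iff each active rectangle has a tiling that includes the presets of tile markers on it.

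In any solution, an element whose cell closes is not open. So the four predicates of a solution contain the least sets of Step 2. In the border constraints and in Group 3, these predicates occur only as premises. Hence the procedure accepts whenever a solution exists.

Conversely, if the procedure accepts, then the colouring, the least sets and the tilings form a solution. To obtain it, put the marker complementary to each predicate on all elements outside its least set. Group 3 imposes nothing outside the active rectangles.

For Step 3, consider one active rectangle. Reject if its first row does not consist of a word x, given by the labels I₀ and I₁, followed by labels I_*, with one label per element. Otherwise, construct in polynomial time a circuit C that tests whether w yields a tiling that includes the presets. Then ask whether (x,C) belongs to ρ⁺.

*Reducing L_ρ to Ext(𝒮).* Given x, output a rectangle that is large enough for the runs of ρ on x and all witnesses of length ℓ(x). Put Top, Right and Org in the intended places. Write x at the start of the first row, label all other elements with I_*, and use no presets. By the above, this structure has a solution iff x ∈ L_ρ. ∎

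Lemmas 2 and 4 combine to give the following.

**Theorem 5.** *For every stable verifier ρ, one can construct a materializable ALCHIF ontology of depth two with RBox ℛ₀ that captures L_ρ.*

We apply this to two kinds of verifier. Let FACTOR be the set of pairs (n,k), written in binary, such that n ≥ 2 has a prime factor of size at most k. As the witness, take the sorted prime factorization of n in a fixed encoding. It can be verified in polynomial time [1]. It is unique and can be computed with an oracle for FACTOR, so this verifier is stable.

Next, let S ⊆ ℕ be decidable in polynomial time on unary inputs. Let SAT_S be the set of satisfiable circuits whose number of inputs belongs to S. With satisfying assignments as witnesses, its verifier is stable: conjoining a second circuit on the same inputs does not change their number. If S is finite, then SAT_S is in PTime. If S is cofinite, then SAT_S is NP-complete, by adding dummy inputs.

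**Theorem 6.** *Among the ALCHIF ontologies of depth two with RBox ℛ₀,*

1. *there is one that captures FACTOR;*
2. *unless PTime = NP, there is one for which query evaluation is neither in PTime nor coNP-hard.*

*Proof.* Point 1 follows from Theorem 5. For Point 2, it suffices to find S such that SAT_S is neither in PTime nor NP-hard under Turing reductions. We apply Ladner's delayed diagonalization [10] to the number of inputs of a circuit.

Enumerate the clocked polynomial time oracle machines as T₀,T₁,…. Requirement 2i says that T_i with the empty oracle does not decide SAT_S. Requirement 2i+1 says that T_i with oracle SAT_S does not decide circuit satisfiability.

We define a function g and put S = {n : g(n) is even}. Let g(0) = 0. To compute g(n+1), spend n steps on a brute-force search, through all strings in order, for a string that witnesses Requirement g(n). Abandon the search if it needs a value of g beyond g(n). Put g(n+1) = g(n)+1 if a string is found, and g(n+1) = g(n) otherwise. Then g(n) can be computed in time polynomial in n.

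Suppose that g is eventually constant with value k. For large n, the search reaches any given string, so Requirement k fails. If k is even, then S is cofinite and SAT_S is in PTime. If k is odd, then S is finite and circuit satisfiability reduces to SAT_S. Either case gives PTime = NP. So g is unbounded, and all requirements are met. ∎

The conclusion of [7] asks for tight complexity bounds for recognizing the tractable ALCHIF ontologies of depth two. The same construction answers this question.

**Theorem 7.** *Given an ALCHIF ontology 𝒪 of depth two with RBox ℛ₀, it is undecidable*

1. *whether query evaluation w.r.t. 𝒪 is in PTime, and whether it is coNP-hard (unless PTime = NP);*
2. *whether 𝒪 is materializable.*

*Proof.* For a Turing machine H, let S be the set of all n such that H halts on the empty tape within n steps. From H we can compute a verifier for SAT_S, and then the ontology 𝒪_H of Theorem 5. If H does not halt, then SAT_S is empty. If H halts, then SAT_S is NP-complete. This proves Point 1.

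For Point 2, extend 𝒪_H by the inclusion Act† ⊑ N₁ ⊔ N₂, where N₁ and N₂ are fresh and † is the translation from Lemma 2.

Suppose that H halts. Take x ∈ SAT_S and the instance obtained from x by the reductions in Lemmas 4 and 2. It is consistent, and Act† holds at the corner d of its rectangle in every model. So N₁(d) ∨ N₂(d) is entailed. Neither disjunct is entailed, since either N₁ or N₂ may be interpreted as the whole domain and the other as the empty set. Hence the extended ontology is not materializable.

Suppose that H does not halt, and let 𝔇 be consistent. No active rectangle can be tiled, so the solution for 𝔇♭ constructed in Lemma 4 has Act = ∅. The model that Lemma 2 builds from this solution satisfies the new inclusion vacuously and maps to 𝔇⁺. It is therefore a materialization for the extended ontology. ∎

## 7. Search Problems

At unrestricted depth, every problem in coNP has the same complexity as query evaluation w.r.t. some ALCF ontology [11]. It is natural to try to remove the stability assumption from Theorem 5. We show that this is unlikely to be possible, even with a richer language of depth two.

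We say that *search reduces to decision* for L if L = L_ρ for some verifier ρ such that a polynomial time algorithm with oracle L finds an accepted witness for every x ∈ L.

**Theorem 8.** *If L ∈ NP is captured by a uGC₂⁻(2,=) ontology 𝒪, then search reduces to decision for L.*

*Proof.* If 𝒪 is not materializable, then L is NP-hard under Turing reductions by Theorem 1. The oracle then finds a witness for any verifier of L, bit by bit.

So let 𝒪 be materializable, and write it as a single sentence ∀x ψ(x). Let the many-one reduction map x to (𝔇,ā), so that x ∈ L iff 𝒪,𝔇 ⊭ q(ā). We ignore all symbols that occur neither in 𝒪 nor in q.

*Types.* Let n₀ ≥ 1 bound the numbers in the counting quantifiers of ψ. The *0-type* of an element is the set of atoms on it, including loops. The *edge type* of a pair of neighbours is the set of atoms on the two elements. The *(k+1)-type* of a consists of its 0-type and, for each edge type e and k-type θ, the number of neighbours b of k-type θ such that (a,b) has edge type e. These numbers are counted up to n₀. There are finitely many 2-types, and the 2-type of a determines whether ψ(a) holds.

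*The verifier.* The *summary* of a structure 𝔗 with a distinguished root t consists of

- (i) the 2-type of t;
- (ii) the set of 1-types θ such that all elements other than t satisfy ψ when their 2-types are computed with θ in place of the 1-type of t;
- (iii) the CQs with at most |q| variables and at most one answer variable that hold in 𝔗, with t as the answer.

Only finitely many summaries occur, and we build their list into the algorithms.

A witness for x consists of an instance 𝔇′ ⊇ 𝔇 with the same constants, and for each constant a the summary of some 𝔗_a whose root has the 0-type of a in 𝔇′. Let 𝔄 be obtained by attaching disjoint copies of the 𝔗_a to 𝔇′, identifying the root of 𝔗_a with a. The verifier accepts iff 𝔄 is a model of 𝒪 that refutes q(ā).

This can be decided from the summaries in polynomial time. First, 𝔇′ and (i) determine the 1-types of all constants in 𝔄, and then their 2-types. The other elements keep their 1-types, and (ii) tells whether they satisfy ψ.

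To evaluate q, form a finite structure 𝔄₀ by attaching at each a the canonical databases of the CQs in (iii), in place of 𝔗_a. Then 𝔄₀ maps to 𝔄. Conversely, every substructure of 𝔄 with at most |q| elements maps to 𝔄₀. Both maps fix the constants, so the two structures agree on q(ā).

An accepted witness shows that x ∈ L. It remains to find one for each x ∈ L.

*Finding the 1-types.* Call an instance 𝔈 ⊇ 𝔇 *good* if 𝒪,𝔈 ⊭ q(ā) and 𝔈 contains every fact over its constants that it entails. This can be tested with the oracle, since only q and finitely many atomic queries are involved. Let 𝔇′ be 𝔇 together with all entailed facts over its constants. It is good.

Starting from 𝔈 = 𝔇′, repeat the following step for as long as possible. Choose a constant a of 𝔇 and an edge type e, compatible with the 0-type of a, such that a has fewer than n₀ neighbours of edge type e in 𝔈. Attach a fresh constant to a with edge type e, provided that the result is good. There are only O(|𝔇|) steps.

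Let 𝔈 be the final instance, and let θ_a be the 1-type of a in 𝔈. By Lemma 1, there is a materialization 𝔐 that is a forest over 𝔈. Since 𝔈 is good, 𝔐 refutes q(ā) and has 𝔈 as an induced substructure.

Each constant a of 𝔇 has 1-type θ_a in 𝔐. Otherwise, for some edge type e, it has fewer than n₀ neighbours of that type in 𝔈 and a further one, b, in 𝔐. Since 𝔐 is a forest, b has no other neighbour in 𝔈. The substructure induced by 𝔈 and b is good, as 𝔐 shows. So another step would have been possible.

*Finding the summaries.* For each constant a of 𝔇, choose a summary whose root has the 0-type of a and such that

1. attaching it to 𝔇′ gives a the 1-type θ_a;
2. θ_a belongs to its set (ii), and ψ(a) holds if each neighbour b of a in 𝔇′ has 1-type θ_b;
3. each CQ in its set (iii) is entailed at a by 𝒪 and 𝔈.

Such a summary exists: view 𝔐 as a forest over 𝔇′ and take the summary of 𝔐_a. The conditions for different constants are independent. Conditions 1 and 2 can be checked directly, and Condition 3 needs the oracle for finitely many fixed CQs.

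By Conditions 1 and 2, the resulting structure 𝔄 is a model of 𝒪. By Condition 3, 𝔄₀ maps to 𝔐, fixing the constants, and so q(ā) is false in 𝔄. We have found an accepted witness. ∎

Bellare and Goldwasser [4] prove that if deterministic and non-deterministic double exponential time differ (EE ≠ NEE), then there is a language in NP for which search does not reduce to decision.

**Corollary 1.** *If EE ≠ NEE, then some language in NP is captured by no uGC₂⁻(2,=) ontology.*

This applies in particular to both languages for which [7] proves non-dichotomy. It explains the difficulty, noted there, of reducing the word problem of an arbitrary NP machine instead of its run fitting problem.

## 8. Conclusion

Unless PTime = NP, ALCHIF of depth two has neither a dichotomy nor a decidable tractability problem. The Datalog≠/coNP dichotomy holds for all safe RBoxes and, under the same assumption, for no others. Depth two is nevertheless limited, since every NP language that it captures has a search problem that reduces to decision.

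Several questions remain. Our intermediate problems use two further relations that are functional in both directions. We do not know whether the RBox {f ⊑ r, func(f), func(r⁻)} alone admits a PTime/coNP dichotomy. There is also a gap between Theorems 5 and 8. For example, search reduces to decision for graph isomorphism, but we know of no ontology of depth two that captures it. Finally, we have not repeated the BioPortal analysis of [7]. It would be useful to know how many of its 405 ontologies have a safe RBox and are thus covered by Theorem 3.
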